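\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\conc}{\operatorname{conc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\alg}{\par\noindent\textbf{Algorithm: }}

\title{Deterministic Distributed Ruling Sets of Graphs\\ that Exclude an Induced Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
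A $\beta$-ruling set is an independent set that every node can reach in at most $\beta$ hops. For constant $\beta\ge 2$, such a set can be computed in $O(\log^* n)$ rounds in line graphs, whereas deterministic algorithms need $\Omega(\log n/\log\log n)$ rounds in trees. We show that induced trees are the only obstacle to fast ruling sets with constant domination. For every fixed tree $T$ on $t\geq 3$ nodes, we give a deterministic algorithm in the \LOCAL{} model that computes a $t^2$-ruling set in $O(\log^* n)$ rounds in all graphs without an induced copy of $T$, regardless of their degrees. Together with known lower bounds, this classifies all graph classes that are closed under induced subgraphs: such a class admits an $O(\log^* n)$-round $\beta$-ruling set algorithm for some constant $\beta$ if and only if it does not contain all trees.

For stars we obtain a smaller domination parameter. For every fixed $\theta\geq 1$, we compute a $\theta$-ruling set in $O(\log^* n)$ rounds in graphs of neighborhood independence at most $\theta$. The algorithms use unbounded messages and local computation, and the constants in their runtimes depend on $t$ and $\theta$.

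\section{Introduction, Motivation \& Related Work}

We determine the hereditary graph classes in which ruling sets with constant domination can be computed in $O(\log^* n)$ rounds.

\paragraph{The \LOCAL{} Model \cite{Lin92}.}
The input is an $n$-node graph $G=(V,E)$, which is also the communication network. Its maximum degree is denoted by $\Delta$. The nodes have distinct IDs from $\{1,\dots,N\}$, where $N=\mathrm{poly}(n)$ is known. In each synchronous round, a node exchanges messages of any size with its neighbors and performs an arbitrary computation. The \CONGEST{} model limits messages to $O(\log n)$ bits. A subscript, as in $O_t(\cdot)$, lists the parameters on which the hidden constant depends.

\paragraph{Ruling Sets and Hereditary Classes.}
An independent set $R\subseteq V$ is a \emph{$\beta$-ruling set} if every node is within distance $\beta$ of $R$. We call $\beta$ the \emph{domination parameter}. The $1$-ruling sets are the maximal independent sets (MIS). A graph class is \emph{hereditary} if it is closed under isomorphism and induced subgraphs. A graph is \emph{$T$-free} if none of its induced subgraphs is isomorphic to $T$. It has \emph{neighborhood independence} at most $\theta$ if no node has $\theta+1$ pairwise nonadjacent neighbors, that is, if it is $K_{1,\theta+1}$-free.

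\paragraph{What Makes Line Graphs Easy?}
Kuhn, Maus and Weidner \cite{KMW18} compute $2$-ruling sets of line graphs in $O(\log^* n)$ rounds. Looking for the graph property behind this, they extend their algorithm to graphs of \emph{diversity} $\mathcal D$ \cite{BEM17}, whose edges can be covered by cliques such that each node lies in at most $\mathcal D$ of them. If the cover is given, they obtain a $(\mathcal D+4)$-ruling set in $O(\mathcal D+\log^* n)$ rounds. The cover is essential to their \emph{proposal technique}, in which each clique repeatedly proposes one of its nodes.

It later turned out that no such algorithm exists for all graphs. Balliu, Brandt and Olivetti \cite{BBO20} proved a polylogarithmic deterministic lower bound for every constant $\beta$. Balliu, Brandt, Kuhn and Olivetti \cite{BBKO22} raised it to $\Omega(\log n/\log\log n)$. Both bounds hold on trees. This leaves the question of where the boundary between easy and hard graph classes lies.

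\paragraph{Previous Work.}
Ruling sets go back to Awerbuch, Goldberg, Luby and Plotkin \cite{AGLP89}, who compute an $O(\log n)$-ruling set in $O(\log n)$ rounds. For constant $\beta\ge2$, Maus \cite{Mau21} achieves $O(\Delta^{2/(\beta+2)}+\log^* n)$ rounds, improving on \cite{SEW13}. Ghaffari and Grunau \cite{GG24} deterministically compute an MIS in $\widetilde O(\log^{5/3}n)$ rounds and an $O(\log\log\Delta)$-ruling set in $\widetilde O(\log n)$ rounds. With randomization, $2$-ruling sets can be found in $O(\log\log n)$ rounds in trees \cite{BMU25} and in graphs of bounded arboricity \cite{BLMU26}.

Besides \cite{KMW18}, the work closest to ours is the $O(\log^* n)$-round MIS algorithm of Schneider and Wattenhofer \cite{SW10} for graphs of \emph{bounded growth}, in which balls of constant radius contain no large independent set. Line graphs do not have bounded growth in general. Bounded neighborhood independence generalizes both bounded growth and bounded diversity, and it has been used for coloring and MIS \cite{BE11,FGK17}. Even for this class, we know of no published $O(\log^* n)$-round algorithm with constant domination.

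Excluded induced trees are a classical topic in graph theory, where Gy\'arf\'as \cite{Gya75} and Sumner \cite{Sum81} conjectured that $T$-free graphs of bounded clique number have bounded chromatic number. We do not use this conjecture. Kierstead and Penrice \cite{KP94} showed that $T$-free graphs without a large complete bipartite subgraph have bounded degeneracy. The graphs that we consider may be arbitrarily dense.

\paragraph{Contributions.}
Our main result is that excluding any one induced tree suffices.

\begin{theorem}\label{thm:main}
For every tree $T$ on $t\ge3$ nodes, there is a deterministic \LOCAL{} algorithm that computes a $t^2$-ruling set of any $T$-free graph in $O_t(\log^* n)$ rounds.
\end{theorem}

The algorithm removes one leaf of $T$ at a time. Let $T^-$ be $T$ without a leaf. We select nodes that dominate $G$ within constant distance and split them into a constant number of parts. Each selected node $u$ comes with a probability distribution on nodes. A sample from it is much more likely to be adjacent to $u$ than to any other given node in the part of $u$. An induced $T^-$ inside a part could therefore be extended to an induced $T$. So all parts are $T^-$-free, and we recurse.

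In a line graph, the uniform distributions on the cliques of the cover can play this role. A $T$-free graph need not have such a cover, and the main work is to find a substitute. We use \emph{hubs}. A hub of order $j$ is a random induced binomial tree of order $j$ whose root always lies in one fixed neighborhood and whose other nodes are unlikely to meet any fixed neighborhood. In a $T$-free graph the order is bounded. We show that suitable hubs of the highest order form an auxiliary graph of bounded growth, even if $G$ has unbounded growth. The reason is that growth would let us join two binomial trees and obtain a hub of higher order. We run the algorithm of \cite{SW10} on this auxiliary graph, let the chosen hubs propose nodes, and continue with the next lower order.

Combined with the lower bounds of \cite{Lin92,BBKO22}, Theorem~\ref{thm:main} gives a complete classification.

\begin{theorem}\label{thm:classes}
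Let $\mathcal C$ be a hereditary graph class. The following holds in the \LOCAL{} model.
\begin{enumerate}
\item If $\mathcal C$ does not contain all paths, then for every sufficiently large constant $\beta$, a $\beta$-ruling set can be computed deterministically on $\mathcal C$ in $O(1)$ rounds.
\item If $\mathcal C$ contains all paths but not all trees, then for every sufficiently large constant $\beta$, the deterministic complexity of $\beta$-ruling sets on $\mathcal C$ is $\Theta(\log^* n)$.
\item If $\mathcal C$ contains all trees, then for every constant $\beta$, computing a $\beta$-ruling set on $\mathcal C$ takes $\Omega(\log n/\log\log n)$ rounds deterministically and $\Omega(\log\log n/\log\log\log n)$ rounds with randomization.
\end{enumerate}
The thresholds for $\beta$ depend on $\mathcal C$, and the hidden constants depend on $\mathcal C$ and $\beta$.
\end{theorem}

The new part is the upper bound in the second case. It implies a speedup theorem. If a hereditary class has a deterministic $o(\log n/\log\log n)$-round ruling set algorithm with constant domination, then it has an $O(\log^* n)$-round algorithm with a possibly larger constant domination.

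If $T$ is a star, each removed leaf costs only one hop.

\begin{theorem}\label{thm:stars}
For every $\theta\ge1$, there is a deterministic \LOCAL{} algorithm that computes a $\theta$-ruling set in $O_\theta(\log^* n)$ rounds in any graph of neighborhood independence at most $\theta$.
\end{theorem}

A graph of diversity $\mathcal D$ has neighborhood independence at most $\mathcal D$, and the line graph of a hypergraph of rank $\ell$ has diversity at most $\ell$. This gives the following.

\begin{corollary}
In the \LOCAL{} model, a $\mathcal D$-ruling set of a graph of diversity at most $\mathcal D$ can be computed in $O_{\mathcal D}(\log^* n)$ rounds without knowing a clique cover. In particular, an $\ell$-ruling set of the line graph of a hypergraph of rank $\ell$ can be computed in $O_\ell(\log^* n)$ rounds.
\end{corollary}

The algorithm of \cite{KMW18} keeps two advantages: it works in the \CONGEST{} model, and its runtime is linear in $\mathcal D$. Our algorithms use large messages and heavy local computation, and our runtime constants are triply exponential in $t$. We do not claim that the domination parameter $t^2$ is optimal.

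\paragraph{Outline.}
Section~\ref{sec:hubs} sets up the recursion and defines hubs. Section~\ref{sec:dense} handles dense hubs, which is enough for Theorem~\ref{thm:stars}. Section~\ref{sec:thin} adds a step for thin hubs and proves Theorems~\ref{thm:main} and~\ref{thm:classes}. Section~\ref{sec:growth} proves the version of the result of \cite{SW10} that we use.

\section{Kernels and Hubs}\label{sec:hubs}

Two nodes \emph{touch} if they are equal or adjacent. Two node sets touch if some node of one touches some node of the other. We write $N[X]$ for the set of nodes that touch $X$.

\subsection{From Kernels to Ruling Sets}

Both algorithms are built by induction on $t$. The only tree on three nodes is $K_{1,2}$. In a $K_{1,2}$-free graph every component is a clique, so the nodes with locally minimal ID form a $1$-ruling set. This is the base case of Theorems~\ref{thm:main} and~\ref{thm:stars}.

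From now on, $T$ is a tree on $t\ge4$ nodes, $T^-$ is obtained from $T$ by deleting a fixed leaf, and $G$ is $T$-free. The next definition adapts the kernels of \cite{KMW18}, which are required to have small degree.

\begin{definition}[Kernel]
A \emph{$(k,d)$-kernel} consists of sets $S_1,\dots,S_k\subseteq V$ such that each $G[S_i]$ is $T^-$-free and every node of $G$ is within distance $d$ of $S_1\cup\dots\cup S_k$.
\end{definition}

\begin{lemma}\label{lem:kernel}
Let $\beta,\tau\ge1$. Given a $(k,d)$-kernel and a $\tau$-round $\beta$-ruling set algorithm for $T^-$-free graphs with IDs at most $N$, one can compute a $(\beta+d)$-ruling set of $G$ in $O(k\tau)$ rounds.
\end{lemma}
\alg Start with $R=\emptyset$. For $i=1,\dots,k$, compute a $\beta$-ruling set of $G[S_i\setminus N[R]]$ and add it to $R$.
\begin{proof}
Each added set is independent and does not touch the earlier ones, so $R$ is independent. A node of $S_i$ either touches $R$ before iteration $i$ or is within distance $\beta$ of $R$ after it. Every node is within distance $d$ of some $S_i$.
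\end{proof}

\subsection{Hubs}

The \emph{binomial tree} $B_0$ is a single root. The tree $B_{j+1}$ consists of two copies of $B_j$ and an edge between their roots, and it is rooted at the root of the first copy. Thus $B_j$ has $2^j$ nodes. A \emph{rooted subtree} is a connected subgraph that contains the root and is rooted there. We use two facts.
\begin{itemize}
\item[(B1)] Every rooted tree on at most $j+1$ nodes is isomorphic to a rooted subtree of $B_j$. To see this, cut an edge at the root and embed the two pieces into the two copies of $B_{j-1}$ by induction.
\item[(B2)] A root joined to the roots of $j+1$ copies of $B_j$ contains $B_{j+1}$, and hence $B_j$, as a rooted subtree. Indeed, the subtrees at the children of the root of $B_{j+1}$ are $B_0,\dots,B_j$, and each of them is a rooted subtree of $B_j$.
\end{itemize}

A \emph{$j$-plant} $P$ is an induced copy of $B_j$ in $G$ together with its root $r(P)$. Its \emph{crown} $K(P)$ is the set of its other nodes. By (B1), $G$ contains no $(t-1)$-plant. Suppose that two $j$-plants $P$ and $Q$ have adjacent roots, that $K(P)$ does not touch $Q$, and that $K(Q)$ does not touch $P$. Then their union is a $(j+1)$-plant with root $r(P)$, which we call their \emph{join}.

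Let $\mu$ and $\nu$ be probability distributions on $j$-plants. For a node $x$ and independent samples $P\sim\mu$ and $Q\sim\nu$, define
\[
\mu[x]=\Pr[x\text{ touches }r(P)],\qquad
\conc(\mu)=\max_{x\in V}\mu[x],\qquad
\langle\mu,\nu\rangle=\Pr[r(P)\text{ touches }r(Q)].
\]
We call $\conc(\mu)$ the \emph{concentration} of $\mu$. A node $x$ is \emph{$\gamma$-heavy} for $\mu$ if $\mu[x]\ge\gamma$, and it is a \emph{center} of $\mu$ if $\mu[x]=1$. We write $\mu|x$ for $\mu$ conditioned on the root touching $x$. The \emph{roots of $\mu$} are the roots of the plants in its support. Inequalities between distributions are meant pointwise, and averages of distributions are uniform mixtures.

\begin{definition}[Hub]
A distribution $\mu$ on $j$-plants is \emph{$\lambda$-diffuse} if every node of $G$ touches the crown of a sample from $\mu$ with probability at most $\lambda$. It is a \emph{$(j,\lambda)$-hub} if it is $\lambda$-diffuse and has a center. It is a \emph{thin $(j,\lambda)$-hub} if in addition $\langle\mu,\mu\rangle\le\lambda$. A set $U\subseteq V$ \emph{contains} a hub if it contains all roots of the hub.
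\end{definition}

For example, consider the line graph of a tree with large internal degrees, and let $v$ be a vertex of the tree that is far from the leaves. A random edge at $v$, together with a further edge at its other end, gives a $(1,\lambda)$-hub with small $\lambda$. In the tree itself, a random neighbor of $v$ gives a thin $(0,\lambda)$-hub.

The crowns and centers of a hub in $U$ may lie outside $U$, and diffuseness always refers to all of $G$. Hence shrinking $U$ never creates a hub. Since $0$-plants have empty crowns, every nonempty set contains a $(0,\lambda)$-hub. We exploit the absence of hubs as follows.

\begin{observation}\label{obs:nohub}
Suppose that $U$ contains no $(j+1,\eps)$-hub, and let $x\in V$. Let $X$ be an event on which a random $(j+1)$-plant $R$ with root in $U\cap N[x]$ is defined. If $\Pr[X\text{ and }y\text{ touches }K(R)]\le q$ for every $y\in V$, then $\Pr[X]\le q/\eps$.
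\end{observation}
\begin{proof}
Otherwise, the distribution of $R$ conditioned on $X$ is a $(j+1,\eps)$-hub in $U$ with center $x$.
\end{proof}

The next lemma is our tool for showing that a set is $T^-$-free.

\begin{lemma}\label{lem:leaf}
Let $S\subseteq V$ and $\gamma>0$. Suppose that each $u\in S$ has a distribution $\mu_u$ on plants with $\mu_u[u]\ge\gamma$ and $\mu_u[u']<\gamma/t$ for all $u'\in S\setminus\{u\}$. Then $G[S]$ is $T^-$-free.
\end{lemma}
\begin{proof}
Suppose that $Y\subseteq S$ induces $T^-$, and let $u\in Y$ be the node at which the leaf of $T$ is missing. By a union bound, some root $w$ of $\mu_u$ touches $u$ and no other node of $Y$. Since $u$ has a neighbor in $Y$, we have $w\ne u$. Hence $Y\cup\{w\}$ induces $T$, a contradiction.
\end{proof}

We select hubs with the algorithm of Schneider and Wattenhofer.

\begin{lemma}[\cite{SW10}; proof in Section~\ref{sec:growth}]\label{lem:SW}
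Let $\Gamma$ be a graph with distinct IDs from $\{0,\dots,L\}$ in which no ball of radius $2$ contains more than $M$ independent nodes. Then an MIS of $\Gamma$ can be computed deterministically in $O_M(\log^* L)$ rounds.
\end{lemma}

\begin{lemma}\label{lem:select}
Let $j\le t-2$, and let $\cH$ be a family of hubs on $j$-plants with a reflexive and symmetric relation called \emph{linked}. Assume the following.
\begin{itemize}
\item[] \emph{(locality)} Membership in $\cH$ and links are determined by the $O(t)$-hop neighborhoods of the roots. If two hubs are linked, then some root of one is within distance $2$ of some root of the other.
\item[] \emph{(growth)} Whenever $\mu_0,\dots,\mu_m,\nu_1,\dots,\nu_m\in\cH$, the hubs $\mu_1,\dots,\mu_m$ are pairwise unlinked, and each $\nu_i$ is linked to $\mu_0$ and to $\mu_i$, we have $m\le M$.
\end{itemize}
Then in $O_{t,M}(\log^* n)$ rounds one can compute a family $\cI\subseteq\cH$ of pairwise unlinked hubs with the following property. For every hub in $\cH$, some hub in $\cH$ with the same set of roots is linked to a member of $\cI$.
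\end{lemma}
\alg For every set $W$ that is the set of roots of a hub in $\cH$, the node of smallest ID in $W$ picks one such hub and becomes its owner.\footnote{For our two families, this amounts to solving finitely many systems of polynomial inequalities over the reals, so the choice is computable.} The hub gets the ID $\sum_{v\in W}2^{\mathrm{ID}(v)}$. Let $\Gamma$ be the graph on the picked hubs in which distinct linked hubs are adjacent. Return an MIS $\cI$ of $\Gamma$.
\begin{proof}
Any two roots of a hub are within distance $2$, as they touch a center. So the owners of linked hubs are within distance $6$. Hence $\Gamma$ can be constructed in $O(t)$ rounds and simulated with constant overhead. By the growth assumption and reflexivity, Lemma~\ref{lem:SW} applies with $L=2^{N+1}$, and $\log^*L=O(\log^* n)$. By maximality and reflexivity, every picked hub is linked to a member of $\cI$.
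\end{proof}

\paragraph{Parameters.}
Both kernel algorithms maintain a set $U$ of active nodes and clear it of hubs in order of decreasing $j$. Sections~\ref{sec:denseprop} and~\ref{sec:thinprop} treat a single value of $j$. In these two sections we fix $0\le j\le t-2$, a rational number $0<\eps\le8^{-t}$, and a set $U$ that \emph{contains no $(j+1,\eps)$-hub}. Each node knows whether it belongs to $U$. We set
\[
\kappa=\eps^{13},\qquad \sigma=\kappa^3,\qquad \delta=\kappa^6,\qquad \eta=\kappa^7 .
\]
Note that $\eta^{11}=\eps^{1001}$. The algorithms use $\eps=\eps_{j+1}$, where $\eps_{t-1}=8^{-t}$ and $\eps_j=\eps_{j+1}^{1001}$.

\section{Ruling Sets of Graphs with Bounded Neighborhood Independence}\label{sec:dense}

We first show how to clear $U$ of hubs of order $j$ if none of them is thin. Section~\ref{sec:denseprop} does this for an arbitrary tree $T$. Section~\ref{sec:starproof} applies it to stars, for which thin hubs do not occur.

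\subsection{Proposal Technique for Dense Hubs}\label{sec:denseprop}

Throughout this subsection we also assume that $U$ \emph{contains no thin $(j,\sigma)$-hub}. The family $\cI$ of the next lemma is our substitute for a clique cover.

\begin{lemma}\label{lem:dense}
In $O_{t,\eps}(\log^* n)$ rounds one can compute a family $\cI$ of hubs with the following properties.
\begin{itemize}
\item[] \emph{(small overlap)} Every node of $G$ is $\eta$-heavy for at most $1/\delta$ members of $\cI$.
\item[] \emph{(progress)} Let $H$ be the set of nodes that are $\delta$-heavy for some member of $\cI$. Then $U\setminus H$ contains no $(j,\eta^{11})$-hub.
\end{itemize}
\end{lemma}

A hub can be a mixture of unrelated pieces, such as the two cliques at a node of a line graph. To get bounded growth, we only use hubs that are well connected.

\begin{definition}[Cluster]
Let $\varphi$ be a $(j,\eta^{11})$-hub in $U$. A pair of $j$-plants is \emph{bad} for $\varphi$ if the root of a sample from $\varphi$ touches both of their roots with probability less than $\eta^5$. A distribution $\mu$ on $j$-plants is a \emph{cluster with frame $\varphi$} if it has a center, it satisfies $\mu\le\varphi/\eta$, and two independent samples from $\mu$ are bad for $\varphi$ with probability at most $\eta^3$.

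A \emph{part} of a cluster $\mu$ is a probability distribution $\mu'\le\mu/\eta$. Two clusters $\mu,\nu$, possibly with different frames, are \emph{linked} if $\langle\mu,\nu\rangle\ge\delta$.
\end{definition}

Every cluster $\mu$ is a $(j,\eta^{10})$-hub in $U$, and hence a $(j,\sigma)$-hub in $U$. As there is no thin one, $\langle\mu,\mu\rangle>\sigma\ge\delta$. So the link relation is reflexive.

\smallskip
\alg Apply Lemma~\ref{lem:select} to the family of all clusters and return $\cI$.
\smallskip

The analysis needs four lemmas. The first one is an instance of dependent random choice (see \cite{FS11}).

\begin{lemma}\label{lem:exists}
Every $(j,\eta^{11})$-hub $\varphi$ in $U$ is the frame of a cluster.
\end{lemma}
\begin{proof}
Let $c$ be the root of a sample from $\varphi$. Let $b(c)$ be the probability that two further independent samples from $\varphi$ form a bad pair and that both of their roots touch $c$. Since $\varphi$ is not a thin $(j,\sigma)$-hub, $\mathbb E\,\varphi[c]^2\ge\langle\varphi,\varphi\rangle^2\ge\sigma^2$. By the definition of bad pairs, $\mathbb E\,b(c)\le\eta^5$. So some node $c$ satisfies
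\[
\varphi[c]^2-b(c)/\eta^3\ \ge\ \sigma^2-\eta^2\ \ge\ \eta^2 .
\]
Then $\varphi[c]\ge\eta$ and $b(c)/\varphi[c]^2\le\eta^3$, so $\varphi|c$ is a cluster with frame $\varphi$.
\end{proof}

\begin{lemma}\label{lem:few}
If $\mu_1,\dots,\mu_m$ are pairwise unlinked clusters whose average $\bar\mu$ satisfies $\conc(\bar\mu)\ge\kappa$, then $m\le1/\delta$.
\end{lemma}
\begin{proof}
Choose $x$ with $\bar\mu[x]\ge\kappa$. Since $\eta^{10}/\kappa\le\sigma$, the distribution $\bar\mu|x$ is a $(j,\sigma)$-hub in $U$. It is not thin, and therefore
\[
\sigma<\big\langle\bar\mu|x,\ \bar\mu|x\big\rangle\le\frac{\langle\bar\mu,\bar\mu\rangle}{\kappa^2}\le\frac{1/m+\delta}{\kappa^2}.
\]
This gives $1/m>\kappa^5-\kappa^6\ge\delta$.
\end{proof}

To use Lemma~\ref{lem:few}, we must show that averages of nearby clusters are concentrated. We do so by passing concentration from one distribution to the next.

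\begin{definition}[Bridge]
Let $\mu$ and $\nu$ be $\kappa$-diffuse distributions on $j$-plants with roots in $U$. A \emph{bridge} from $\mu$ to $\nu$ is a distribution of pairs $(P,Q)$ with marginals $\mu$ and $\nu$ such that the following event has probability at least $1-\kappa$: the roots of $P$ and $Q$ touch, $K(P)$ does not touch $Q$, and $K(Q)$ does not touch $P$.
\end{definition}

An average of bridges is a bridge between the averages of their marginals.

\begin{lemma}\label{lem:transfer}
If there is a bridge from $\mu$ to $\nu$, then $\conc(\nu)\ge\eps^2\conc(\mu)-\kappa$.
\end{lemma}
\begin{proof}
Let $a=\conc(\mu)$ and $b=\conc(\nu)$, and choose $x$ with $\mu[x]=a$. Sample $(P,Q)$ from the bridge. Let $X$ be the event that $x$ touches $r(P)$, that the event in the definition of a bridge occurs, and that $r(P)\neq r(Q)$. If $x$ touches $r(P)$ and the roots are equal, then $x$ touches $r(Q)$. Hence $\Pr[X]\ge a-\kappa-b$.

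On $X$, the join of $P$ and $Q$ is a $(j+1)$-plant with root in $U\cap N[x]$. Its crown is $K(P)\cup K(Q)\cup\{r(Q)\}$, and a fixed node touches this set with probability at most $2\kappa+b$. Observation~\ref{obs:nohub} gives
\[
a\ \le\ \kappa+b+\frac{2\kappa+b}{\eps}\ \le\ \frac{3(b+\kappa)}{\eps}\ \le\ \frac{b+\kappa}{\eps^2}.\qedhere
\]
\end{proof}

The loss in Lemma~\ref{lem:transfer} does not involve the link threshold $\delta$. This is what allows $\delta$ to be small enough for Lemma~\ref{lem:few}.

\begin{lemma}\label{lem:bridges}
\emph{(a)} If $\mu$ and $\nu$ are linked clusters, there is a bridge from a part of $\mu$ to a part of $\nu$.

\noindent\emph{(b)} If $\mu'$ and $\mu''$ are parts of the same cluster, there are a distribution $\rho$, a bridge from $\mu'$ to $\rho$, and a bridge from $\rho$ to $\mu''$.
\end{lemma}
\begin{proof}
We first give a sufficient condition. Let $\varphi,\varphi'$ be $(j,\eta^{11})$-hubs in $U$. Let $\pi\le\eta^{-9}(\varphi\times\varphi')$ be a distribution of pairs whose roots touch with probability at least $1-\eta$. We claim that $\pi$ is a bridge. Its marginals are $\eta^2$-diffuse and have their roots in $U$. Under $\varphi\times\varphi'$, the crown of one plant touches one of the $2^j$ nodes of the other with probability at most $2^j\eta^{11}$. So under $\pi$, the required event fails with probability at most $\eta+2^{j+1}\eta^2\le2\eta\le\kappa$.

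\step{Part (a).} Let $\varphi,\varphi'$ be frames of $\mu,\nu$, and let $\pi$ be $\mu\times\nu$ conditioned on the roots touching. Then $\pi\le(\mu\times\nu)/\delta\le\eta^{-3}(\varphi\times\varphi')$, so $\pi$ is a bridge. Its marginals are at most $\mu/\delta$ and $\nu/\delta$, so they are parts.

\step{Part (b).} Let $\varphi$ be a frame of the cluster. Sample $P'\sim\mu'$ and $P''\sim\mu''$ independently. They form a bad pair with probability at most $\eta^3/\eta^2=\eta$. If they do, sample $Q$ from $\varphi$. Otherwise, sample $Q$ from $\varphi$ conditioned on $r(Q)$ touching both $r(P')$ and $r(P'')$. Since $\mu',\mu''\le\varphi/\eta^2$, the distribution of $(P',Q,P'')$ is at most $\eta^{-2-5-2}(\varphi\times\varphi\times\varphi)$. Hence the distributions of $(P',Q)$ and $(Q,P'')$ are bridges, and we let $\rho$ be the distribution of $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
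We check the assumptions of Lemma~\ref{lem:select} and then the two properties.

\step{Locality.} The roots of a cluster are roots of its frame. All roots of the frame are within distance $2$ of each other, and plants have depth at most $j$. So being a cluster depends only on the $O(t)$-hop neighborhood of the roots and on which nodes of this neighborhood lie in $U$. Linked clusters have roots that touch.

\step{Growth.} Let $\mu_1,\dots,\mu_m$ be pairwise unlinked, and let $\nu_i$ be linked to $\mu_0$ and $\mu_i$. For each $i$, Lemma~\ref{lem:bridges} gives a chain of six bridges:
\[
\text{part of }\mu_0\ \xrightarrow{\ 1\ }\ \text{part of }\nu_i\ \xrightarrow{\ 2\ }\ \text{part of }\nu_i\ \xrightarrow{\ 1\ }\ \text{part of }\mu_i\ \xrightarrow{\ 2\ }\ \mu_i .
\]
The labels count the bridges, and the last arrow uses that $\mu_i$ is a part of itself. Average these chains over $i$. The first distribution of the resulting chain has concentration $1$, because a center of $\mu_0$ touches all its roots. By six applications of Lemma~\ref{lem:transfer}, the average of $\mu_1,\dots,\mu_m$ has concentration at least
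\[
\eps^{12}-\kappa(1+\eps^2+\dots+\eps^{10})\ \ge\ \eps^{12}-2\kappa\ \ge\ \kappa .
\]
Lemma~\ref{lem:few} gives $m\le1/\delta$. So Lemma~\ref{lem:select} applies and yields the runtime.

\step{Small overlap.} Let $x$ be $\eta$-heavy for distinct $\mu_1,\dots,\mu_m\in\cI$. Each $\mu_i|x$ is a part of $\mu_i$, and the average of these parts has concentration $1$. Two bridges lead from $\mu_i|x$ to $\mu_i$. As before, the average of the $\mu_i$ has concentration at least $\eps^4-2\kappa\ge\kappa$, and Lemma~\ref{lem:few} gives $m\le1/\delta$.

\step{Progress.} Suppose that $U\setminus H$ contains a $(j,\eta^{11})$-hub. By Lemma~\ref{lem:exists}, it contains a cluster. By Lemma~\ref{lem:select}, it then contains a cluster $\mu$ that is linked to some $\nu\in\cI$. Since $\mathbb E_{P\sim\mu}\,\nu[r(P)]=\langle\mu,\nu\rangle\ge\delta$, some root of $\mu$ is $\delta$-heavy for $\nu$. This root lies in $H$, a contradiction.
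\end{proof}

The members of $\cI$ can now make proposals, as the cliques do in \cite{KMW18}.

\begin{lemma}\label{lem:propose}
Let $\cI$ be the family from Lemma~\ref{lem:dense}. Suppose that each $\mu\in\cI$ proposes at most $t/\delta$ nodes, all of them $\delta$-heavy for $\mu$. Then in $O_{t,\eps}(\log^* n)$ rounds, the proposed nodes can be partitioned into $O_{t,\eps}(1)$ sets that induce $T^-$-free graphs.
\end{lemma}
\alg Each proposed node $u$ picks a hub $\mu_u\in\cI$ that proposed it. For distinct proposed nodes $u,u'$, draw an arc from $u'$ to $u$ if $u'$ is $\eta$-heavy for $\mu_u$. Compute a proper coloring of this digraph and return the color classes.
\begin{proof}
By the small overlap property, all outdegrees are at most $s=\lceil t/\delta^2\rceil$. Both ends of an arc touch roots of the same hub, so they are within distance $4$ in $G$. Each node numbers its outgoing arcs, which splits the digraph into $s$ digraphs of outdegree at most one. Each of these can be $3$-colored in $O(\log^* n)$ rounds \cite{CV86,GPS88}. The product of these colorings is a proper coloring with $3^s$ colors.

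Distinct nodes $u,u'$ of the same color satisfy $\mu_u[u]\ge\delta$ and $\mu_u[u']<\eta\le\delta/t$. So Lemma~\ref{lem:leaf} applies to each color class.
\end{proof}

\subsection{From Proposals to $\theta$-Ruling Sets}\label{sec:starproof}

\begin{lemma}\label{lem:starkernel}
If $T=K_{1,\theta+1}$ with $\theta\ge2$, then an $(O_\theta(1),1)$-kernel can be computed in $O_\theta(\log^* n)$ rounds.
\end{lemma}
\alg Start with $U=V$. For $j=t-2,\dots,0$, do the following with $\eps=\eps_{j+1}$.
\begin{enumerate}
\item Compute $\cI$ and $H$ with Lemma~\ref{lem:dense}.
\item Each $\mu\in\cI$ proposes an MIS of the graph induced by the nodes that are $\delta$-heavy for $\mu$. The owner of $\mu$ computes this MIS locally.
\item Add the sets from Lemma~\ref{lem:propose} to the kernel, and replace $U$ by $U\setminus H$.
\end{enumerate}
\begin{proof}
We first check that the two lemmas apply.

\step{There are no thin hubs.} The roots of $\theta+1$ independent samples from a hub $\mu$ all touch a center. Since $G$ is $K_{1,\theta+1}$-free, some two of them touch. Hence $\langle\mu,\mu\rangle\ge1/\binom{\theta+1}{2}\ge t^{-2}>\sigma$.

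\step{Invariant.} When iteration $j$ starts, $U$ contains no $(j+1,\eps_{j+1})$-hub. For $j=t-2$, this holds because there are no $(t-1)$-plants. The progress property maintains it.

\step{Few proposals.} Let $A$ be the set that $\mu$ proposes. As $A$ is independent, every node touches at most $\theta$ nodes of $A$. So $\delta|A|\le\sum_{u\in A}\mu[u]\le\theta\le t$.

\step{Domination.} At the end, $U$ contains no $(0,\eps_0)$-hub and is therefore empty. So every node is $\delta$-heavy for a hub selected in some iteration. It touches one of the nodes that this hub proposes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stars}]
The case $\theta=1$ is the base case from Section~\ref{sec:hubs}. For $\theta\ge2$ we have $T^-=K_{1,\theta}$. By induction, $T^-$-free graphs have a $(\theta-1)$-ruling set algorithm with runtime $O_\theta(\log^* n)$. Now apply Lemmas~\ref{lem:starkernel} and~\ref{lem:kernel}.
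\end{proof}

\section{Ruling Sets of $T$-Free Graphs}\label{sec:thin}

If $T$ is not a star, thin hubs can occur. In Section~\ref{sec:thinprop} we remove them in a separate step. In Section~\ref{sec:final} we alternate this step with the one from Section~\ref{sec:denseprop}.

\subsection{Proposal Technique for Thin Hubs}\label{sec:thinprop}

Here we only assume that $U$ contains no $(j+1,\eps)$-hub. The roots of a thin hub rarely touch each other, so we connect them through a center. This center will be the root of a larger plant and must therefore lie in $U$. For this reason we work in the \emph{interior} $U^\circ=\{v\in V: N[v]\subseteq U\}$.

\begin{lemma}\label{lem:thin}
In $O_{t,\eps}(\log^* n)$ rounds one can compute a set $S$ such that $G[S]$ is $T^-$-free and the set of nodes of $U^\circ$ at distance more than $3$ from $S$ contains no thin $(j,\sigma)$-hub.
\end{lemma}
\alg Let $\cH$ be the family of thin $(j,\sigma)$-hubs in $U^\circ$. Call two of them \emph{linked} if some node is $\kappa$-heavy for both. Compute $\cI$ with Lemma~\ref{lem:select}. Each member of $\cI$ proposes one of its centers, and $S$ is the set of proposed nodes.
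\smallskip

The following lemma takes the place of Lemma~\ref{lem:transfer}.

\begin{lemma}\label{lem:thintransfer}
For $i=1,\dots,m$, let $\mu_i$ and $\nu_i$ be thin $(j,\kappa)$-hubs in $U$ with a common center $c_i\in U$. Then their averages satisfy $\conc(\bar\nu)\ge\eps^3\conc(\bar\mu)-\kappa$.
\end{lemma}
\begin{proof}
Choose $i$ uniformly at random. Given $i$, sample $P\sim\mu_i$ and $Q_0,\dots,Q_j\sim\nu_i$ independently. Put
\[
a=\conc(\bar\mu),\qquad b=\conc(\bar\nu),\qquad g=\max_{x\in V}\Pr[x\text{ touches }c_i].
\]
Let $Z$ be the set of all nodes of $Q_0,\dots,Q_j$. A fixed node touches $Z$ with probability at most $(j+1)(b+\kappa)\le(t-1)(b+\kappa)$. Call the outcome \emph{clean} if
\begin{enumerate}
\item the crown of each of the $j+2$ plants touches neither $c_i$ nor any of the other plants,
\item no two of the roots $r(Q_0),\dots,r(Q_j)$ touch, and
\item $r(P)$ differs from every $r(Q_k)$, and $c_i$ differs from all $j+2$ roots.
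\end{enumerate}

\step{Most outcomes are clean.} Fix $i$. By diffuseness and independence, the first condition fails with probability at most $(j+2)\big((j+1)2^j+1\big)\kappa\le t^22^{t-2}\kappa$. The other two conditions exclude $\binom{j+3}{2}\le t^2$ events, and each has probability at most $\kappa$. For the second condition, this is thinness. For $r(P)=r(Q_k)$, the Cauchy--Schwarz inequality gives the bound $\sqrt{\langle\mu_i,\mu_i\rangle\langle\nu_i,\nu_i\rangle}\le\kappa$. A root that equals $c_i$ touches all roots of its hub, so thinness bounds the probability of this event too. In total, the outcome fails to be clean with probability at most $t^22^t\kappa\le\kappa/\eps$.

\step{Bounding $g$.} In a clean outcome, $Z\cup\{c_i\}$ induces a tree in which $c_i$ is joined to the roots of $j+1$ copies of $B_j$. By (B2), this tree contains a $(j+1)$-plant with root $c_i\in U$ and crown inside $Z$. Let $x$ attain $g$. Apply Observation~\ref{obs:nohub} to the event that the outcome is clean and $x$ touches $c_i$. This gives $g-\kappa/\eps\le(t-1)(b+\kappa)/\eps$, and hence $g\le t(b+\kappa)/\eps$.

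\step{Bounding $a$.} Every clean outcome also yields a $(j+1)$-plant with root $r(P)$. If $r(P)$ is adjacent to some $r(Q_k)$, take the join of $P$ and $Q_k$. Otherwise, $\{r(P),c_i\}$ is the only edge between the disjoint sets $P$ and $Z\cup\{c_i\}$. In this case, join $P$ with a $j$-plant in $Z\cup\{c_i\}$ with root $c_i$, which exists by (B2).

In both cases the crown lies in $K(P)\cup\{c_i\}\cup Z$. A fixed node touches this set with probability at most $\kappa+g+(t-1)(b+\kappa)$. Let $x$ attain $a$. Apply Observation~\ref{obs:nohub} to the event that the outcome is clean and $x$ touches $r(P)$. This gives
\[
a\ \le\ \frac{\kappa}{\eps}+\frac{\kappa+g+(t-1)(b+\kappa)}{\eps}\ \le\ \frac{(2t+1)(b+\kappa)}{\eps^2}\ \le\ \frac{b+\kappa}{\eps^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Every hub is linked to itself through a center. Linked hubs have roots within distance $2$, and the definitions of $\cH$ and of links only involve the $O(t)$-hop neighborhoods of the roots. So the locality assumption of Lemma~\ref{lem:select} holds.

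\step{Growth.} If $x$ is $\kappa$-heavy for $\mu\in\cH$, then $\mu|x$ is a thin $(j,\kappa)$-hub, because $\sigma/\kappa^2=\kappa$. Its centers include $x$ and all centers of $\mu$. Each of them touches a node of $U^\circ$ and thus lies in $U$.

Now let $\mu_1,\dots,\mu_m$ be pairwise unlinked. Let $\nu_i$ be linked to $\mu_0$ through a node $x_i$ and to $\mu_i$ through a node $y_i$. In the sequence
\[
\mu_0|x_i,\qquad \nu_i|x_i,\qquad \nu_i|y_i,\qquad \mu_i|y_i,\qquad \mu_i,
\]
any two consecutive terms are thin $(j,\kappa)$-hubs in $U$ with a common center in $U$. The average of the first terms has concentration $1$, as a center of $\mu_0$ touches all their roots. By four applications of Lemma~\ref{lem:thintransfer}, the average $\bar\mu$ of $\mu_1,\dots,\mu_m$ satisfies $\conc(\bar\mu)\ge\eps^{12}-2\kappa\ge2\kappa$. On the other hand, every node is $\kappa$-heavy for at most one of these hubs, so $\conc(\bar\mu)\le1/m+\kappa$. Hence $m\le1/\kappa$, and Lemma~\ref{lem:select} applies.

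\step{$G[S]$ is $T^-$-free.} For $u\in S$, let $\mu_u\in\cI$ be a hub that proposed $u$, so that $\mu_u[u]=1$. Any other $u'\in S$ is a center of a different member of $\cI$, which is not linked to $\mu_u$. Hence $\mu_u[u']<\kappa\le1/t$, and Lemma~\ref{lem:leaf} applies with $\gamma=1$.

\step{No thin hub remains.} Let $\mu\in\cH$. Some hub with the same roots is linked to a hub $\nu\in\cI$, say through the node $x$. Then a root of $\mu$ touches $x$, the node $x$ touches a root of $\nu$, and this root touches the center that $\nu$ proposed. So $\mu$ has a root within distance $3$ of $S$.
\end{proof}

\subsection{From Proposals to the Classification}\label{sec:final}

\begin{lemma}\label{lem:treekernel}
For every tree $T$ on $t\ge4$ nodes, an $(O_t(1),t+1)$-kernel of a $T$-free graph can be computed in $O_t(\log^* n)$ rounds.
\end{lemma}
\alg Start with $U=V$. For $j=t-2,\dots,0$, do the following with $\eps=\eps_{j+1}$.
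\begin{enumerate}
\item Compute $S$ with Lemma~\ref{lem:thin} and add it to the kernel. Replace $U$ by the set of nodes of $U^\circ$ at distance more than $3$ from $S$.
\item Compute $\cI$ and $H$ with Lemma~\ref{lem:dense}. Each member of $\cI$ proposes one of its centers.
\item Add the sets from Lemma~\ref{lem:propose} to the kernel, and replace $U$ by $U\setminus H$.
\end{enumerate}
\begin{proof}
We claim that $U$ contains no $(j+1,\eps_{j+1})$-hub when iteration $j$ starts. This holds for $j=t-2$, since there are no $(t-1)$-plants. If it holds for $j$, then Lemma~\ref{lem:thin} applies. After the first step, $U$ contains neither a $(j+1,\eps_{j+1})$-hub nor a thin $(j,\sigma)$-hub. So Lemma~\ref{lem:dense} applies, and after the third step $U$ contains no $(j,\eps_j)$-hub. In particular, $U$ is empty at the end.

Each of the $t-1$ iterations takes $O_t(\log^* n)$ rounds and adds $O_t(1)$ sets to the kernel. All of these sets induce $T^-$-free graphs.

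\step{Domination.} We show that after $s\ge1$ iterations, every node outside $U$ is within distance $s+2$ of the kernel. A node leaves $U$ for one of three reasons. It may be within distance $3$ of $S$. It may lie in $H$, in which case it touches a root of a member of $\cI$ and is within distance $2$ of a proposed center. Finally, it may lie in $U\setminus U^\circ$. This does not happen in the first iteration, and in later iterations it means that a neighbor left $U$ in an earlier iteration. The claim follows by induction on $s$. For $s=t-1$, it gives distance $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $t=3$ is the base case from Section~\ref{sec:hubs}. Let $t\ge4$. By induction, $T^-$-free graphs have a $(t-1)^2$-ruling set algorithm with runtime $O_t(\log^* n)$. Lemmas~\ref{lem:treekernel} and~\ref{lem:kernel} give a ruling set with domination $(t-1)^2+t+1\le t^2$ in $O_t(\log^* n)$ rounds.
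\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Since $\mathcal C$ is hereditary, $T\notin\mathcal C$ implies that all graphs in $\mathcal C$ are $T$-free.

\step{A path is missing.} If the path on $t$ nodes is not in $\mathcal C$, then all components have diameter less than $t$, because shortest paths are induced. Each component selects its node of smallest ID in $O(t)$ rounds.

\step{All paths are present, but a tree is missing.} The upper bound is Theorem~\ref{thm:main}. For the lower bound, note that deleting a $\beta$-ruling set from a path leaves subpaths of at most $2\beta$ nodes. So a $\beta$-ruling set yields a $3$-coloring in $O(\beta)$ further rounds. Linial's $\Omega(\log^* n)$ lower bound for $3$-coloring \cite{Lin92} holds on paths as well as on rings.

\step{All trees are present.} By \cite{BBKO22}, for every constant $\beta\ge1$, computing a $\beta$-ruling set of an $n$-node tree takes $\Omega(\log n/\log\log n)$ rounds deterministically. It takes $\Omega(\log\log n/\log\log\log n)$ rounds for randomized algorithms that succeed with high probability.
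\end{proof}

\section{Maximal Independent Sets of Bounded Growth Graphs}\label{sec:growth}

It remains to prove Lemma~\ref{lem:SW}. The algorithm and the idea of its analysis are due to Schneider and Wattenhofer \cite{SW10}, who build on the bit comparison of Cole and Vishkin \cite{CV86}. We include a proof because we need the statement for an arbitrary ID space and with an assumption on balls of radius $2$ only. All neighborhoods in this section refer to $\Gamma$.

\smallskip
\alg A \emph{phase} turns a node set $W$ into a subset $W'$. Let $C_0=W$, and let $f_0$ be the ID function. For $i=0,1,\dots$, let $R_i$ be the set of nodes $v\in C_i$ with $f_i(v)\le f_i(u)$ for all neighbors $u\in C_i$. Set $C_{i+1}=C_i\setminus N[R_i]$. Each $v\in C_{i+1}$ picks a neighbor $y_i(v)\in C_i$ that minimizes $f_i$, so that $f_i(y_i(v))<f_i(v)$. It sets $f_{i+1}(v)$ to the position of the most significant bit in which these two values differ, where the least significant bit has position $0$. The phase returns $W'=\bigcup_iR_i$.

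A \emph{stage} starts with the set $W_0$ of all remaining nodes and runs $M$ phases, which produce $W_0\supseteq W_1\supseteq\dots\supseteq W_M$. It adds $W_M$ to the output and deletes $N[W_M]$. The algorithm runs $M^M+1$ stages.

\begin{proof}[Proof of Lemma~\ref{lem:SW}]
We have $f_{i+1}\le\log_2\max f_i$ on $C_{i+1}$, and $C_{i+1}$ is empty if $f_i$ is constant. So a phase takes $O(\log^*L)$ rounds, and every node of $W$ touches $W'$.

\step{One phase.} Let $v\in W'$, and suppose that its component $X$ in $\Gamma[W']$ has at least two nodes. We claim that some node $z$ within distance $2$ of $v$ in $\Gamma[W]$ does not touch $X$.

Different sets $R_i$ do not touch, so $X\subseteq R_i$ for some $i$. The function $f_i$ has a constant value $p$ on $X$. Since IDs are distinct, $i\ge1$. Let $y=y_{i-1}(v)$. Note that $y\notin R_{i-1}$, because its neighbor $v$ lies in $C_i$. If $y\notin C_i$, then $y$ has a neighbor $z\in R_{i-1}$, and $z$ does not touch $C_i\supseteq X$.

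If $y\in C_i$, let $z=y_{i-1}(y)$. As $v\in R_i$, we have $f_i(y)\ge p$. Bit $p$ of $f_{i-1}(y)$ is $0$, whereas its bit $f_i(y)$ is $1$. Hence $f_i(y)>p$. Define $h(u)=\lfloor f_{i-1}(u)/2^{p+1}\rfloor$ for $u\in C_{i-1}$. Then $h(z)<h(y)=h(v)$. Every $u\in X$ has $h(y_{i-1}(u))=h(u)$, so all its neighbors $u'\in C_{i-1}$ satisfy $h(u')\ge h(u)$. It follows that $h$ is constant on $X$ and that $z$ does not touch $X$.

\step{Independence.} Suppose that $v\in W_M$ has a neighbor in $W_M$, and let $X_k$ be its component in $\Gamma[W_k]$. For $k=1,\dots,M$, the claim gives a node $z_k\in X_{k-1}$ within distance $2$ of $v$ that does not touch $X_k$. The set $X_k$ contains $z_{k+1},\dots,z_M$ and $v$. So $z_1,\dots,z_M,v$ are $M+1$ independent nodes in a ball of radius $2$, a contradiction. Thus $W_M$ is independent. The outputs of different stages do not touch.

\step{Maximality.} A ball of radius $s+1$ is covered by the balls of radius $2$ around the nodes of an MIS of the concentric ball of radius $s$. By induction, a ball of radius $s$ contains at most $M^s$ independent nodes. In each stage in which a node $v$ takes part, the output gains a node within distance $M$ of $v$. So $v$ takes part in at most $M^M$ stages, and it touches the output at the end.
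\end{proof}

\end{document}
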